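\documentclass[12pt]{article}
\usepackage{times,bm,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\vc}{\bm}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\rme}{{\rm e}}

\begin{document}

\begin{center}
{\Large\bf The worst-case empty probability of BMAP/M/$\infty$ queues}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A BMAP/M/$\infty$ queue is known to be stable exactly when its batch
sizes have a finite logarithmic moment. This paper determines how far
that criterion can be made quantitative. Suppose that the arrival
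process has at most $d$ phases and that, in every phase, the logarithmic
moment rate (taken with harmonic numbers as weights) is at most $c$ times
the service rate. Let $p_d(c)$ be the infimum of the stationary
probability that the queue is empty. We prove that $p_d(1)$ is of exact
order $d^{-1/3}$ and that, for each fixed $c\neq1$,
$p_d(c)=\max(1-c,0)+\exp\{-\Theta(\sqrt d)\}$ as $d\to\infty$. Hence a
positive lower bound independent of the number of phases exists if and
only if $c<1$. The lower bounds also hold for multiclass arrivals and
general service times, when each batch is weighted by the mean of its
longest service time.
\end{abstract}

\section{Introduction}

An infinite-server queue describes a population whose members come and
go without interfering with each other. Although nobody waits in such a
queue, sufficiently large batches of arrivals can destabilize it. The
condition under which this happens is well understood. Less is known
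about how close to instability a queue can be when the stability
condition holds with a given constant.

Cong~\cite{Cong94} showed that, for batch Poisson arrivals and
exponential service times, stability is equivalent to a finite
logarithmic moment of the batch size. Yajima, Phung-Duc and
Masuyama~\cite{YPM16} extended this equivalence to a batch Markovian
arrival process (BMAP) with rate matrices $\vc{D}(k)$, $k\ge0$. They
proved that the BMAP/M/$\infty$ queue is ergodic if and only if
\begin{equation}
\sum_{k=1}^{\infty}\log(k+\rme)\vc{D}(k)\vc{e}\le C\vc{e}
\label{YPM}
\end{equation}
for some finite $C$, where $\vc{e}$ is the column vector of ones. The
value of $C$, the service rate $\mu$ and the number $d$ of phases play no
role in their theorem.

For general service times, Toyoizumi~\cite{Toyo20} treated each batch as
a single customer who stays as long as its slowest member. He showed that
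a finite mean of this time is sufficient for stability, and necessary for
Poisson batches. Mehra and Taylor~\cite{MT23} obtained the corresponding
criterion for networks with Poisson batches. Outside the stable regime,
recurrence and transience were classified by Zerner~\cite{Zern18} for
subcritical branching processes with immigration and by
Popov~\cite{Popo24} for the M/G/$\infty$ queue.

A natural measure of stability is the long-run fraction $p$ of time
during which the system is empty, because the BMAP/M/$\infty$ queue is
ergodic exactly when $p>0$. To discuss its size, it is convenient to
write the logarithmic moment condition as
\begin{equation}
\sum_{k=1}^{\infty}H_k\vc{D}(k)\vc{e}\le c\mu\vc{e},
\qquad H_k:=1+\frac12+\dots+\frac1k .
\label{load}
\end{equation}
For Poisson batches with equality in (\ref{load}), one has $p=\rme^{-c}$
(see \cite[Section~4]{MT23}). If arrivals never change the phase, then
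conditioning on the phase process and applying Jensen's inequality gives
$p\ge\rme^{-c}$ for every $d$. For a general BMAP, Little's law gives
$p\ge1-c$, and domination by $d$ batch Poisson streams gives
$p\ge\rme^{-cd}$. We are not aware of better bounds in terms of $c$ and
$d$.

The aim of this paper is to find the true worst case. Let $p_d(c)$ be the
infimum of $p$ over the BMAP/M/$\infty$ queues with at most $d$ phases
that satisfy (\ref{load}). We prove that, for fixed $c$ and $d\to\infty$,
\begin{equation}
p_d(c)=
\begin{cases}
1-c+\exp\{-\Theta(\sqrt d)\}, & 0<c<1,\\
\Theta(d^{-1/3}), & c=1,\\
\exp\{-\Theta(\sqrt d)\}, & c>1.
\end{cases}
\label{summary}
\end{equation}
Here $\Theta(x)$ is a quantity lying between two positive multiples of
$x$, which may depend on $c$. Under condition (\ref{YPM}) itself, the
threshold is $C=\mu$, and the orders at and above it are the same.

A single family of examples gives all three upper bounds. The lower
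bounds need three different arguments, two of which build on ideas from
the theory of phase-type distributions. For $c<1$, we use a time-change
inequality in the spirit of the steepest increase property of
O'Cinneide~\cite{OCin99} and Yao~\cite{Yao02}. For $c=1$, we show that
the phase process must act as an accurate clock on many time scales. We
then count the phases needed on each scale by adapting the martingale
argument of Aldous and Shepp~\cite{AS87}.

Section~\ref{sec-model} introduces the model. Section~\ref{sec-main}
states and proves (\ref{summary}) with explicit constants, and
Section~\ref{sec-ext} treats condition (\ref{YPM}).
Section~\ref{sec-concl} lists what remains open. A lemma on finite Markov
chains is proved in the appendix.

\section{Model Description}\label{sec-model}

Whether the system is empty depends on a batch only through its arrival
time and its \emph{holding time}, by which we mean the longest service
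time of its members. As in \cite{Toyo20}, we therefore work with holding
times.

Let $\bbD=\{1,\dots,d\}$ be the set of phases, and let $F_{i,j}$,
$i,j\in\bbD$, be finite measures on $[0,\infty)$. In phase $i$, an
\emph{event} that moves the phase to $j$ and brings a batch with holding
time in $\rmd\ell$ occurs at rate $F_{i,j}(\rmd\ell)$. We allow $j=i$, and
$\ell=0$ stands for an event without arrivals. The phase process
$\{J(t)\}$ is assumed to be irreducible, with stationary distribution
$(\varpi_i)_{i\in\bbD}$. Put
\[
F_i=\sum_{j\in\bbD}F_{i,j},\qquad
\varLambda_i(s)=F_i((s,\infty)),\qquad
c_i=\int\ell\,F_i(\rmd\ell)=\int_0^\infty\varLambda_i(s)\,\rmd s,
\]
and assume that $F_i\neq0$ for all $i$. We call the model a
\emph{$(d,c)$-system} if it has at most $d$ phases and $c_i\le c$ for all
$i$.

Consider a BMAP~\cite{Luca91} in which a batch of size $k$ together with
a move from $i$ to $j$ occurs at rate $D_{i,j}(k)$. The maximum of $k$
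independent exponential variables with rate $\mu$ has mean $H_k/\mu$ and
variance less than $2/\mu^2$. Thus the BMAP/M/$\infty$ queue with $d$
phases is a $(d,c)$-system exactly when (\ref{load}) holds. By rescaling
time, $p_d(c)$ does not depend on $\mu$.

\begin{rem}\label{rem-multi}
Suppose that batches of $k$ customers of class $\nu$ arrive according to
the rate matrix $\vc{D}_\nu(k)$, as in \cite[Section~4]{YPM16}. Let the
service times in such a batch have an arbitrary joint law, independently
of everything else, and let $h_{\nu,k}$ be the mean of their maximum.
This queue is a $(d,c)$-system whenever
$\sum_{\nu,k}h_{\nu,k}\vc{D}_\nu(k)\vc{e}\le c\vc{e}$.
\end{rem}

Under $\PP$, the input is stationary on the whole real line, and it is
ergodic by irreducibility. Under $\PP_i$, it starts at time $0$ in phase
$i$. Let $T_n$ and $M_n$ be the epochs and holding times of the events,
and define
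\[
N(t)=\sum_n I(T_n\le t<T_n+M_n),\qquad
R(t)=\sup_{n:\,T_n\le t}(T_n+M_n-t)^+,
\]
where $I(\cdot)$ is the indicator function. These are the number of
batches present and their longest residual holding time. We omit the
argument $t=0$ of a stationary process, and set
\[
p=\PP(N=0)=\PP(R=0),\qquad W=\EE(N-1)^+.
\]
We use Campbell's formula and the compensation formula for marked point
processes throughout (see \cite[Chapter~1]{BB03}). The former gives
$\EE N=\sum_i\varpi_ic_i$, and therefore
\begin{equation}
p=1-\sum_{i\in\bbD}\varpi_ic_i+W\ge1-c.
\label{little}
\end{equation}

We also need a version of $R$ in which time runs at a phase-dependent
speed. For $\sigma:\bbD\to(0,1]$, let
\begin{equation}
R_\sigma(t)=\sup_{n:\,T_n\le t}
\Big(M_n-\int_{T_n}^t\sigma(J(u))\,\rmd u\Big)^+.
\label{Rsigma}
\end{equation}
The mean number of positive terms is at most $c/\min\sigma$, so
$R_\sigma$ is finite.

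\begin{lem}\label{lem-cross}
For $0\le\alpha<\beta\le\infty$,
\[
\EE[\sigma(J);\,\alpha<R_\sigma\le\beta]
=\int_\alpha^\beta\EE[\varLambda_J(s);\,R_\sigma\le s]\,\rmd s.
\]
\end{lem}

\begin{proof}
Let $\beta<\infty$. The process $(\min(R_\sigma(t),\beta)-\alpha)^+$ is
bounded and stationary. Between events it decreases at rate
$\sigma(J(t))I(\alpha<R_\sigma(t)\le\beta)$. At $T_n$ it increases by
$\int_\alpha^\beta I(R_\sigma(T_n-)\le s<M_n)\,\rmd s$. Equating the mean
decrease and the mean increase per unit time gives the identity. The case
$\beta=\infty$ follows by monotone convergence.
\end{proof}

With $\sigma\equiv1$, the lemma gives
$1-p=\EE\int_R^\infty\varLambda_J(s)\,\rmd s$. Combining this with
(\ref{little}), we obtain
\begin{equation}
W=\EE\int_0^R\varLambda_J(s)\,\rmd s
=\EE\int\min(\ell,R)\,F_J(\rmd\ell).
\label{waste}
\end{equation}

\begin{rem}\label{rem-equal}
Adding mass to $F_{i,i}$ adds batches without affecting the phase
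process, and thus cannot increase $p$. In proving a lower bound on $p$,
we may therefore assume that $c_i=c$ for all $i$. In that case
$p=1-c+W$.
\end{rem}

\section{Worst-Case Empty Probability}\label{sec-main}

Our main theorem is as follows. In it,
$\kappa=\min\{\sqrt c-1-\log\sqrt c,\ |\log\sqrt c|\}$, which is positive
for $c\ne1$.

\begin{thm}\label{thm-main}
For every $d\ge1$, the following hold.
\begin{enumerate}
\item[\rm(i)] If $0<c<1$, then
\[
\frac c3\Big(\frac{c^2}{20}\Big)^{\lceil\sqrt d\,\rceil}
\le p_d(c)-(1-c)\le2\rme^{-\kappa(\sqrt d-1)}.
\]
\item[\rm(ii)] If $c=1$, then
\[
\frac{d^{-1/3}}{15000}\le p_d(1)\le2d^{-1/3}.
\]
\item[\rm(iii)] If $c>1$, then
\[
d^{-1/2}\rme^{-2c\sqrt d}\le p_d(c)
\le(1+\sqrt c)\,\rme^{-\kappa(\sqrt d-1)}.
\]
\end{enumerate}
The lower bounds remain true when $p_d(c)$ is replaced by the empty
probability $p$ of any $(d,c)$-system.
\end{thm}

We first construct the examples and then prove the three lower bounds.
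These bounds are nonincreasing in $d$, so it suffices to prove them for
systems with exactly $d$ phases.

\subsection{Upper Bounds}\label{sec-upper}

The example uses a timer to predict how long the current batch will stay.
While the timer runs, only batches with a much longer holding time can
arrive, so that almost none of their holding time is lost by overlap.

\begin{lem}\label{lem-example}
Let $m,n\ge1$, $a=\sqrt c$ and $S_n=\sum_{j=0}^na^j$. Let $\varGamma$ have
the Erlang distribution with $m$ stages and mean one. Then
\begin{equation}
p_{1+mn}(c)\le1-\Big(1-\frac1{S_n}\Big)\EE\min(\varGamma,a).
\label{example}
\end{equation}
\end{lem}

\begin{proof}
Take $\mu=1$. For $x>1$, let $k_j=\lceil\exp(x^j)\rceil$ and
$\ell_j=H_{k_j}$, $1\le j\le n$. As $x\to\infty$, we have
$\ell_j\to\infty$ and $\ell_j/\ell_{j+1}\to0$.

The phases are divided into groups $0,1,\dots,n$. Group $0$ is a single
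phase, and group $j\ge1$ consists of $(j,1),\dots,(j,m)$. For each
$1\le j\le n$, there are two kinds of transition.
\begin{itemize}
\item Without arrivals, the phase moves along
$(j,1)\to\dots\to(j,m)\to0$, each step having rate $ma/\ell_j$.
\item In every phase of group $j-1$, a batch of size $k_j$ arrives at
rate $c/\ell_j$ and moves the phase to $(j,1)$.
\end{itemize}
This BMAP is irreducible and satisfies (\ref{load}).

Let $\pi_j$ be the stationary probability of group $j$. Group $j\ge1$ is
entered at rate $c\pi_{j-1}/\ell_j$. A visit lasts for a time distributed
as $\ell_j\min(\varGamma/a,\xi_j)$, where $\xi_n=\infty$ and, for $j<n$,
$\xi_j$ is an independent exponential variable with rate
$c\ell_j/\ell_{j+1}$. Hence
\[
\frac{\pi_j}{\pi_{j-1}}=c\,\EE\min(\varGamma/a,\xi_j)\to a,
\qquad\mbox{and so}\qquad \pi_j\to\frac{a^j}{S_n}
\quad\mbox{as $x\to\infty$}.
\]
The batch that starts the visit has an independent holding time
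$M^{(j)}$, and $M^{(j)}/\ell_j\to1$ in probability by Chebyshev's
inequality. Counting only the part of each visit during which this batch
is present, we obtain
\[
1-p\ge\sum_{j=1}^nc\,\pi_{j-1}\,
\EE\min\Big(\frac\varGamma a,\ \xi_j,\ \frac{M^{(j)}}{\ell_j}\Big).
\]
By dominated convergence, the right-hand side tends to
$(aS_{n-1}/S_n)\EE\min(\varGamma,a)$. Since $aS_{n-1}=S_n-1$, the lemma
follows.
\end{proof}

We now deduce the upper bounds of Theorem~\ref{thm-main}. They are
trivial for $d=1$, so let $d\ge2$. Put $\gamma=a-1-\log a$.

If $c<1$, Chernoff's bound gives
$\PP(\varGamma\le a)\le\rme^{-m\gamma}$. Thus
$\EE\min(\varGamma,a)\ge a(1-\rme^{-m\gamma})$. Moreover,
$1-1/S_n=a(1-a^n/S_n)\ge a(1-a^n)$. The right-hand side of
(\ref{example}) is therefore at most $1-c+\rme^{-m\gamma}+a^n$.

If $c\ge1$, the right-hand side of (\ref{example}) is at most
$\EE(\varGamma-a)^++1/S_n$. For $c>1$, we have $1/S_n\le a^{-n}$ and
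\[
\EE(\varGamma-a)^+\le
\EE\big[\varGamma\rme^{m(1-1/a)(\varGamma-a)}\big]=a\rme^{-m\gamma}.
\]
The choice $m=n=\lfloor\sqrt{d-1}\rfloor\ge\sqrt d-1$ now gives the upper
bounds in (i) and (iii). For $c=1$, we have
$\EE(\varGamma-1)^+\le1/(2\sqrt m)$. The choice
$n=\lfloor(d-1)^{1/3}\rfloor$ and $m=n^2$ gives
\[
p_d(1)\le\frac1{2n}+\frac1{n+1}\le\frac2{n+1}\le2d^{-1/3}.
\]

\subsection{Lower Bound for $c>1$}\label{sec-super}

The argument of this subsection is valid for all $c>0$. For $s\ge0$, let
\[
v_i(s)=\PP(R\le s,\,J=i),\qquad G(s)=\PP(R\le s).
\]
By Lemma~\ref{lem-cross}, $G$ is absolutely continuous on $[0,\infty)$
and
\begin{equation}
G'(s)=\sum_{i\in\bbD}v_i(s)\varLambda_i(s)\quad\mbox{for almost all $s$}.
\label{Gprime}
\end{equation}
Since $v_i\le G$ and $G(\infty)=1$, Gronwall's inequality gives
$p=G(0)\ge\rme^{-cd}>0$. This estimate can be improved as long as all the
ratios $v_i(s)/G(s)$ are small. The next lemma covers the opposite
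situation.

\begin{lem}\label{lem-heavy}
If $v_i(s)>0$, then $p\ge v_i(s)\exp\{-c\,G(s)/v_i(s)\}$.
\end{lem}

\begin{proof}
Let $q=F_i([0,\infty))$. Every event occurring in phase $i$ starts an
\emph{excursion}, which ends as soon as the phase is $i$ again. The
excursion includes its first and last events, and it has duration zero if
its first event leaves the phase unchanged. The input consists of i.i.d.\
cycles, each formed by an exponential waiting period with rate $q$ and an
independent excursion.

Within a cycle, let $R^\circ(t)$ be the longest residual holding time of
the batches of that cycle, or zero if none is present. Let $\zeta$ be the
duration of the excursion, $Y$ the value of $R^\circ$ at its end, and $V$
the amount of time in the excursion during which $R^\circ\le s$.

Given $J(0)=i$, we look backwards from time $0$ and count only the time
spent in phase $i$. On this scale the excursions occur at the points
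$x_1<x_2<\cdots$ of a Poisson process with rate $q$. They carry i.i.d.\
marks $(Y_k,\zeta_k)$, and
\[
R=\sup_{k\ge1}(Y_k-x_k-\zeta_1-\dots-\zeta_{k-1})^+.
\]
Let $r\ge0$ and $h>0$. Then $R\le r$ whenever the following two
independent events occur: no point in $(0,h]$ has $Y_k>r$; and the above
functional of the points in $(h,\infty)$, shifted by $-h$, is at most
$r+h$. Hence
\[
v_i(r)\ge\rme^{-hq\PP(Y>r)}v_i(r+h).
\]
Iterating with $h=s/k$ and letting $k\to\infty$, we obtain
\begin{equation}
v_i(0)\ge v_i(s)\exp\{-q\,\EE\min(Y,s)\}.
\label{heavy1}
\end{equation}

The process $\min(R^\circ,s)$ starts each cycle at zero. It increases only
at events that find $R^\circ\le s$, and then by at most the holding time
brought by the event. Since $c_j\le c$ for all $j$, the compensation
formula gives
\begin{equation}
\EE\min(Y,s)\le c\,(1/q+\EE V).
\label{heavy2}
\end{equation}
Finally, excursions whose first event finds $R\le s$ start at rate
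$qv_i(s)$. During such an excursion, $J\ne i$, and $R^\circ\le s$ implies
$R\le s$. Therefore
\begin{equation}
G(s)\ge v_i(s)+qv_i(s)\EE V.
\label{heavy3}
\end{equation}
By (\ref{heavy2}) and (\ref{heavy3}),
$q\,\EE\min(Y,s)\le c\,G(s)/v_i(s)$. Substituting this into
(\ref{heavy1}) and using $p\ge v_i(0)$ proves the lemma.
\end{proof}

Let $w=d^{-1/2}$, and let $\mathbb{U}$ be the set of $s\ge0$ such that
$v_i(s)\ge wG(s)$ for some $i$. By (\ref{Gprime}),
$(\log G)'\le w\sum_i\varLambda_i$ almost everywhere outside $\mathbb{U}$.
If $\mathbb{U}$ is empty, this gives $p\ge\rme^{-cdw}$. Otherwise it gives
$G(s^*)\ge\rme^{-cdw}$ for $s^*=\sup\mathbb{U}\in[0,\infty]$. In the
latter case, Lemma~\ref{lem-heavy} shows that $p\ge wG(s)\rme^{-c/w}$ for
$s\in\mathbb{U}$, and we let $s\to s^*$ within $\mathbb{U}$. In both cases
\[
p\ge w\,\rme^{-cdw-c/w}=d^{-1/2}\rme^{-2c\sqrt d},
\]
which is the lower bound in (iii).

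\subsection{Lower Bound for $c<1$}\label{sec-sub}

By Remark~\ref{rem-equal}, we assume that $c_i=c$ for all $i$, and we
have to bound $W$ from below. We force batches to overlap by slowing down
service in a small set of phases. The following lemma limits the effect
of such a slowdown. It plays the role of the steepest increase property
\cite{OCin99,Yao02} for a subset of the phases. For $j,k\in\bbD$ and real
$u$, let
\[
U_\sigma(j,k,u)=\EE_j\int_0^\infty I(J(t)=k,\ A_\sigma(t)<u)\,\rmd t,
\qquad A_\sigma(t)=\int_0^t\sigma(J(s))\,\rmd s.
\]

\begin{lem}\label{lem-speed}
Let $\theta\ge1$ and $\bbS\subset\bbD$. If $\sigma=1/\theta$ on $\bbS$ and
$\sigma=1$ elsewhere, then
$U_\sigma(j,k,u)\le\theta^{|\bbS|}U_1(j,k,u)$.
\end{lem}

\begin{proof}
It suffices to show that, for an arbitrary $\sigma$, dividing a single
value $\sigma(z)$ by $\theta$ multiplies $U_\sigma(j,k,u)$ by at most
$\theta$. Let $\tau$ be the hitting time of $z$. Neither $A_\sigma(\tau)$
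nor the contribution of $t<\tau$ depends on $\sigma(z)$.

After $\tau$, we index the path by the time $x$ spent in $z$. The
excursions from $z$ then form a Poisson process with rate
$q=F_z([0,\infty))$. Let $\varSigma(x)$ be the total increment of
$A_\sigma$ over the excursions up to $x$. By the compensation formula, the
contribution of $t\ge\tau$ is
\begin{equation}
\int_0^\infty\EE_j\,\varphi\big(u-A_\sigma(\tau)-\sigma(z)x-\varSigma(x)\big)\,\rmd x.
\label{speed}
\end{equation}
Here $\varphi(y)$ is $I(k=z,\,y>0)$ plus $q$ times the mean time that an
excursion spends in $k$ while its own increment of $A_\sigma$ is less than
$y$. Both $\varphi$ and $\varSigma$ are nondecreasing and do not depend on
$\sigma(z)$. Replace $\sigma(z)$ by $\sigma(z)/\theta$ in (\ref{speed})
and substitute $x=\theta x'$. Since
$\varSigma(\theta x')\ge\varSigma(x')$, the result is at most $\theta$
times (\ref{speed}).
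\end{proof}

Choose $r_i>0$ such that
\[
\int_0^{r_i}\varLambda_i(s)\,\rmd s
=\int_{r_i}^\infty\varLambda_i(s)\,\rmd s=\frac c2.
\]
Label the phases so that $r_1\le\dots\le r_d$, and put $r_0=0$. By
(\ref{waste}), $\PP(R>r_J)\le2W/c$.

Let $K_\sigma$ be the number of terms in (\ref{Rsigma}) at $t=0$ that
exceed $r_J$. Campbell's formula gives
\[
\EE K_\sigma=\sum_{i,j,k\in\bbD}\varpi_i\int
U_\sigma(j,k,\ell-r_k)\,F_{i,j}(\rmd\ell).
\]
For $\sigma\equiv1$, we have $K_1\le I(R>r_J)+(N-1)^+$, so that
$\EE K_1\le3W/c$. For $\sigma$ as in Lemma~\ref{lem-speed}, it follows
that
\begin{equation}
\PP(R_\sigma>r_J)\le\EE K_\sigma\le3\theta^{|\bbS|}W/c.
\label{transfer}
\end{equation}

Now let $\theta=4/c$, $m=\lceil\sqrt d\,\rceil$ and
$\overline\varpi_i=\PP(J>i)$. Take $\bbS=\{i+1,\dots,j\}$, where
$0\le i<j\le d$ and $j-i\le m$. Apply Lemma~\ref{lem-cross} with
$\alpha=r_i$ and $\beta=\infty$. Splitting according to $J\le i$,
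$J\in\bbS$ and $J>j$, we see that its left-hand side is at most
\[
\PP(J\le i,\,R_\sigma>r_J)
+\frac c4(\overline\varpi_i-\overline\varpi_j)+\overline\varpi_j.
\]
Its right-hand side equals
$\EE\int_{\max(R_\sigma,r_i)}^\infty\varLambda_J(s)\,\rmd s$, which is at
least
\[
\frac c2\,\PP(J\in\bbS,\,R_\sigma\le r_J)
\ge\frac c2(\overline\varpi_i-\overline\varpi_j)
-\PP(J\in\bbS,\,R_\sigma>r_J).
\]
Hence $(\overline\varpi_i-\overline\varpi_j)/\theta-\overline\varpi_j
\le\PP(R_\sigma>r_J)$, and (\ref{transfer}) yields
\[
\overline\varpi_i\le(1+\theta)\overline\varpi_j+3\theta^{m+1}W/c.
\]
Divide $\bbD$ into at most $m$ consecutive blocks, each of at most $m$
phases. Iterating the last inequality from $\overline\varpi_d=0$ to
$\overline\varpi_0=1$, we obtain
\[
1\le\frac{3\theta^{m+1}W}c\sum_{k=0}^{m-1}(1+\theta)^k
\le\frac{3W}c\{\theta(1+\theta)\}^m
\le\frac{3W}c\Big(\frac{20}{c^2}\Big)^m.
\]
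Since $W=p-(1-c)$, this is the lower bound in (i).

\subsection{Lower Bound for $c=1$}\label{sec-crit}

By Remark~\ref{rem-equal}, we assume that $c_i=1$ for all $i$, so that
$W=p$. We know from Section~\ref{sec-super} that $p>0$, and we may assume
that $p\le1/15000$. We show that the holding times are spread over at
least a constant times $1/p$ dyadic scales, and that each of these scales
requires a constant times $1/p^2$ phases of its own.

Let $\nu(\rmd\ell)=\ell\sum_i\varpi_iF_i(\rmd\ell)$. This is a probability
measure, namely the length-biased distribution of the holding time.

\begin{lem}\label{lem-spread}
For all $x>0$, $\nu((x/2,x])\le18p$.
\end{lem}

\begin{proof}
Let $\nu^*=\sup_{x>0}\nu((x/2,x])$. If $R>x/8$ and $\ell\le x$, then
$\ell\le8\min(\ell,R)$. Hence, by (\ref{waste}),
\[
\nu((0,x])=\EE\int_{(0,x]}\ell\,F_J(\rmd\ell)
\le\PP(R\le x/8)+8W=9p+\PP(0<R\le x/8).
\]
The last probability is at most the mean number of batches whose residual
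holding time lies in $(0,x/8]$. This mean is
\[
\int\min\Big(1,\frac x{8\ell}\Big)\nu(\rmd\ell)
\le\nu((0,x/2])+\frac{\nu^*}4+\frac{\nu^*}8\sum_{k=0}^\infty2^{-k}.
\]
Thus $\nu((x/2,x])\le9p+\nu^*/2$. Taking the supremum over $x$ completes
the proof.
\end{proof}

Next we show that the phase predicts the residual holding time of a
typical batch with relative error $O(p)$. It is essential that one
function of the phase does so on all scales. Put $\varepsilon=96p$.

\begin{lem}\label{lem-predict}
There exist a function $\eta:\bbD\to[0,\infty)$ and a set
$\mathbb{A}\subset(0,\infty)$ with $\nu(\mathbb{A})\ge1/2$ such that, for
each $\ell\in\mathbb{A}$, some phase $j$ satisfies
\begin{equation}
\PP_j\big(|\eta(J(t))+t-\ell|<\varepsilon\ell
\ \mbox{ for all $t\in[0,\ell/2]$}\big)\ge3/4.
\label{predict}
\end{equation}
\end{lem}

\begin{proof}
Following the construction of Loynes~\cite{Loyn62} with time reversed, we
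define
\[
g(t)=I(N(t)=0)-I(N(t)>0),\qquad
Z(t)=\sup_{u\ge t}\int_t^ug(s)\,\rmd s.
\]
Since $\EE g=2p-1<0$, the ergodic theorem shows that $Z$ is finite. It is
stationary and $1$-Lipschitz, and $Z'(t)=-g(t)I(Z(t)>0)$ for almost all
$t$. Truncating $Z$ and using bounded convergence, we have
$\EE[Z(1)-Z(0)]=0$, that is, $\EE[g;Z>0]=0$. Since $N=0$ implies $Z>0$,
this means that $\PP(N>0,Z>0)=p$. The random set
$\bbB=\{t:N(t)\ge2\mbox{ or }Z(t)>0\}$ therefore satisfies
\begin{equation}
\EE[N;\,0\in\bbB]\le\EE[N;N\ge2]+p\le2W+p=3p.
\label{bad}
\end{equation}

Let $\PP^*$ be the Palm distribution of a batch arriving at time $0$,
biased by its holding time $\ell$. Under $\PP^*$, $\ell$ has distribution
$\nu$. Given $\ell$ and the phase $j=J(0)$ entered at time $0$, the later
events have law $\PP_j$. Let $b$ be the Lebesgue measure of
$\bbB\cap[0,\ell)$. By Campbell's formula, the left-hand side of
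(\ref{bad}) equals $\EE^*[b/\ell]$. Hence
\begin{equation}
\PP^*(2b\ge\varepsilon\ell)\le6p/\varepsilon=1/16.
\label{markov}
\end{equation}

Let $N_t(s)$ count the batches present at time $s$ that arrived in
$(t,s]$, and define
\[
\widehat Z(t)=\sup_{u\ge t}\int_t^u
\{I(N_t(s)=0)-I(N_t(s)>0)\}\,\rmd s.
\]
This variable depends only on the events after $t$. It is finite, because
$N_t(s)=N(s)$ for all large $s$. We claim that, if $b<\ell/2$, then
\begin{equation}
|\widehat Z(t)+t-\ell|\le2b\quad\mbox{for all $t\in[0,\ell/2]$}.
\label{pathwise}
\end{equation}

For $s\in[t,\ell)$, $N_t(s)>0$ implies $N(s)\ge2$, since the tagged batch
is still present. The choice $u=\ell$ thus gives
$\widehat Z(t)\ge\ell-t-2b$. For the other direction, no batch that
arrived by time $t$ is present at time $\ell$, since otherwise
$[\ell/2,\ell)\subset\bbB$. Hence $N_t=N$ on $[\ell,\infty)$ and
$\widehat Z(t)\le\ell-t+Z(\ell)$. The Lipschitz property of $Z$ gives
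$b\ge\min(\ell,Z(\ell))$, so $Z(\ell)\le b$. This proves
(\ref{pathwise}).

Call a pair $(j,\ell)$ \emph{accurate} if
\begin{equation}
\PP_j\big(|\widehat Z(t)+t-\ell|<\varepsilon\ell
\ \mbox{ for all $t\in[0,\ell/2]$}\big)\ge7/8.
\label{accurate}
\end{equation}
By (\ref{markov}), (\ref{pathwise}) and Markov's inequality, the pair of
the tagged batch is accurate with $\PP^*$-probability at least $1/2$. Let
$\mathbb{A}$ be the set of $\ell$ that occur in an accurate pair. Then
$\nu(\mathbb{A})\ge1/2$.

Let $\eta(i)$ be a median of $\widehat Z(0)$ under $\PP_i$. We finish as
in the proof of L\'evy's maximal inequality. Fix an accurate pair
$(j,\ell)$ and let
$\tau=\inf\{t\ge0:|\eta(J(t))+t-\ell|\ge\varepsilon\ell\}$. By right
continuity, this inequality holds at $t=\tau$. Given the history up to
$\tau$, each of the events $\widehat Z(\tau)\ge\eta(J(\tau))$ and
$\widehat Z(\tau)\le\eta(J(\tau))$ has probability at least $1/2$, by the
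strong Markov property. So
$|\widehat Z(\tau)+\tau-\ell|\ge\varepsilon\ell$ with conditional
probability at least $1/2$. It now follows from (\ref{accurate}) that
$\PP_j(\tau\le\ell/2)\le1/4$, which gives (\ref{predict}).
\end{proof}

The last ingredient is a version of the Aldous--Shepp
inequality~\cite{AS87} that needs accuracy only with fixed probability
and that identifies the phases it counts. Its proof is given in
Appendix~\ref{app}.

\begin{lem}\label{lem-clock}
Let $f:\bbD\to\mathbb{R}$, $h>0$ and $T\ge76h$. Suppose that, for some
$j\in\bbD$,
\[
\PP_j\big(|f(J(t))-t|<h\ \mbox{ for all $t\in[0,T]$}\big)\ge3/4.
\]
Then at least $T^2/(3072h^2)$ phases $i$ satisfy $-h<f(i)\le T/2$.
\end{lem}

We can now complete the proof of Theorem~\ref{thm-main}. By
Lemmas~\ref{lem-spread} and \ref{lem-predict}, there are at least
$1/(36p)$ integers $k$ for which $(2^{k-1},2^k]$ contains a point $\ell$
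of $\mathbb{A}$. For each of them, apply Lemma~\ref{lem-clock} with
$f=\ell-\eta$, $T=\ell/2$ and $h=\varepsilon\ell$. This is allowed because
$T/h=1/(192p)\ge76$. We find at least $(192p)^{-2}/3072$ phases $i$ with
\[
\eta(i)\in[3\ell/4,\,(1+\varepsilon)\ell)
\subset(3\cdot2^{k-3},\,3\cdot2^{k-1}).
\]
A given phase is counted for at most two values of $k$. Consequently,
\[
2d\ge\frac1{36p}\cdot\frac1{3072\,(192p)^2}.
\]
Since $72\cdot3072\cdot192^2<15000^3$, the lower bound in (ii) follows.
\qed

\section{Extension to the weight $\log(k+\rme)$}\label{sec-ext}

The ratio $H_k/\log(k+\rme)$ exceeds one for large $k$, so (\ref{YPM})
with $C=\mu$ does not imply (\ref{load}) with $c=1$. Nevertheless, the
threshold and the critical exponent are unchanged.

\begin{thm}\label{thm-log}
Fix $C,\mu>0$ and put $c=C/\mu$. Let $\widetilde p_d$ be the infimum of
$p$ over the BMAP/M/$\infty$ queues with service rate $\mu$ and at most
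$d$ phases that satisfy {\rm(\ref{YPM})}.
\begin{enumerate}
\item[\rm(i)] If $C<\mu$, then $\widetilde p_d\ge\rme^{-c}(1-c)$ for all
$d$.
\item[\rm(ii)] If $C=\mu$, then $\widetilde p_d=\Theta(d^{-1/3})$ as
$d\to\infty$.
\item[\rm(iii)] If $C>\mu$, then
$\widetilde p_d=\exp\{-\Theta(\sqrt d)\}$ as $d\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Rescale time so that $\mu=1$. In the proof of Lemma~\ref{lem-example},
take $\ell_j=\log(k_j+\rme)$. The resulting BMAP satisfies (\ref{YPM}),
and $M^{(j)}/\ell_j\to1$ in probability as before. Hence the upper bounds
of Theorem~\ref{thm-main} hold for $\widetilde p_d$.

For the lower bounds, take a queue satisfying (\ref{YPM}) and replace each
holding time $M$ by $(M-1)^+$. For a batch of size $k$,
\[
\EE(M-1)^+\le\int_1^\infty\min(1,k\rme^{-t})\,\rmd t
\le\max(1,\log k)\le\log(k+\rme).
\]
The modified model is therefore a $(d,c)$-system. It is empty at time $0$
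exactly when $R(0)\le1$ in the original queue. Thus $\PP(R\le1)$ satisfies
the lower bounds of (\ref{little}) and Theorem~\ref{thm-main}. By
(\ref{YPM}), batches arrive at rate at most $c$ in every phase. Given the
past, no batch arrives in $(0,1]$ with probability at least $\rme^{-c}$.
Hence $p=\PP(R(1)=0)\ge\rme^{-c}\,\PP(R\le1)$, and the theorem follows.
\end{proof}

\begin{rem}
Let $L$ be the stationary number of customers. Under (\ref{YPM}), the last
step of the proof also gives $p\ge\rme^{-c}(1-\rme^{-1})^K\PP(L\le K)$.
So, for every fixed $K\ge0$, the infimum of $\PP(L\le K)$ has the same
order in $d$ as $\widetilde p_d$.

This limits what the method of \cite[Lemma~3.1]{YPM16} can achieve. Let
$\vc{Q}$ be the generator of the queue and $\vc{1}_K$ the indicator vector
of $\{L\le K\}$. A drift inequality
$\vc{Q}\vc{v}\le-\delta\vc{e}+B\vc{1}_K$ with $\vc{v}\ge\vc{0}$ and
$\delta,B>0$ implies $\PP(L\le K)\ge\delta/B$ by Dynkin's formula. When
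$C\ge\mu$, the constants $\delta$, $B$ and $K$ therefore cannot be chosen
in terms of $C$ and $\mu$ alone, even if $\vc{v}$ is allowed to depend on
the BMAP in an arbitrary way.
\end{rem}

\section{Conclusions}\label{sec-concl}

A phasewise bound on the logarithmic moment keeps the empty probability
of a BMAP/M/$\infty$ queue away from zero, uniformly in the number of
phases, exactly when the bound is smaller than the service rate. At the
threshold the worst case decays like $d^{-1/3}$, and above it the decay is
exponential in $\sqrt d$. Multiclass arrivals and general service times,
weighted as in Remark~\ref{rem-multi}, cannot make these orders worse.

We have not determined the constants multiplying $\sqrt d$ in the
exponents, nor whether $d^{1/3}p_d(1)$ converges. In addition, our
examples use extremely large batches. It would be of interest to find the
worst case when the largest batch size is also prescribed.

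\appendix

\section{Proof of Lemma~\ref{lem-clock}}\label{app}

We stop the chain in such a way that $f(J(t))-t$ stays close to a
martingale with variance $O(h^2)$. We then bound the quadratic variation
of this martingale from below, which is the idea of Aldous and
Shepp~\cite{AS87}.

Let $X(t)=f(J(t))-t$ and $\tau=\inf\{t\ge0:f(J(t))>T/2\}$. Let
$\mathcal{E}$ be the event that $|X(t)|<h$ for all $t\in[0,T]$. On
$\mathcal{E}$,
\begin{equation}
T/2-h<\tau\le T/2+h\le T.
\label{tau}
\end{equation}
In particular, some phase has $f>T/2$. By irreducibility, $\tau$ has
finite moments of all orders from every initial phase. Define
\[
\bbG=\big\{i\in\bbD:\ -h<f(i)\le T/2,\ \
\PP_i(|X(t)-X(0)|<2h\mbox{ for all }t\le\tau)\ge1/2\big\}.
\]
It suffices to prove that $|\bbG|\ge T^2/(3072h^2)$.

Let $\rho=\inf\{t\ge0:J(t)\notin\bbG\}$, so that $\rho\le\tau$. On
$\mathcal{E}\cap\{\rho<\tau\}$, we have $-h<f(J(\rho))\le T/2$, so
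$J(\rho)$ violates the last condition in the definition of $\bbG$. On the
same event, $|X(t)-X(\rho)|<2h$ for all $t\in[\rho,\tau]$. The strong
Markov property thus gives
$\PP_j(\mathcal{E},\rho<\tau)\le\PP_j(\rho<\tau)/2$, and hence
\[
\PP_j(\mathcal{E},\rho<\tau)\le\PP_j(\mathcal{E}^c,\rho<\tau)\le1/4.
\]
The event $\mathcal{E}'=\mathcal{E}\cap\{\rho=\tau\}$ therefore has
$\PP_j$-probability at least $1/2$. Since $\tau>0$ on $\mathcal{E}$, it
follows that $j\in\bbG$.

Let $\zeta$ be the minimum of $\rho$ and the first time at which
$f(J(\cdot))$ makes a jump of absolute size greater than $2h$. Start from
any $i\in\bbG$, and consider the first time $t$ at which
$|X(t)-X(0)|\ge2h$. This time precedes $\zeta$ with probability at most
$1/2$. When it does, $|X(t)-X(0)|\le4h$ and $J(t)\in\bbG$. Repeated use of
the strong Markov property gives
\[
\PP_i\Big(\sup_{t<\zeta}|X(t)-f(i)|>4hk\Big)\le2^{-k},
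\qquad i\in\bbG,\ k=0,1,\dots.
\]
For $\varXi=X(\zeta-)$ and $u(i)=\EE_i\varXi$, we conclude that
\begin{equation}
|u(i)-f(i)|\le8h,\qquad
\EE_i(\varXi-f(i))^2\le16h^2\sum_{k=0}^\infty(2k+1)2^{-k}=96h^2.
\label{moments}
\end{equation}

Let $\mathcal{F}_t$ be the history of the phase up to time $t$. The
square-integrable martingale $\EE_j[\varXi\mid\mathcal{F}_t]$ equals
$u(J(t))-t$ on $\{t<\zeta\}$. The mean of the sum of its squared jumps is
at most the variance of $\varXi$. By (\ref{moments}),
\begin{equation}
\EE_j\sum_{0<t<\zeta}\{u(J(t))-u(J(t-))\}^2\le96h^2.
\label{qv}
\end{equation}

On $\mathcal{E}'$, no jump of $f(J(\cdot))$ in $[0,T]$ exceeds $2h$ in
absolute size, so $\zeta=\tau$. Moreover, $f(j)<h$, and
$f(J(\tau-))\ge\tau-h>T/2-2h$ by (\ref{tau}). Together with
(\ref{moments}), this gives
\[
u(J(\tau-))-u(j)\ge T/2-19h\ge T/4.
\]
Erase the loops from the sequence of phases visited before $\tau$. What
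remains is a path from $j$ to $J(\tau-)$ consisting of fewer than $|\bbG|$
distinct transitions, each of which the chain made before $\zeta$. By the
Cauchy--Schwarz inequality, the sum in (\ref{qv}) is at least
$T^2/(16|\bbG|)$ on $\mathcal{E}'$. Since $\PP_j(\mathcal{E}')\ge1/2$, we
obtain $T^2/(32|\bbG|)\le96h^2$, as required. \qed

\end{document}
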